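# Conservative Identification in the Limit of k-Valued Categorial Grammars from Strings is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**

In (Kanazawa, 1998) the $k$-valued classical categorial grammars were shown to be identifiable in the limit from positive data, both from structures and from plain strings. From structures this can be done without ever overgeneralizing, although (Costa Florêncio, 2000) and later work showed that the learning functions involved are NP-hard.

In this paper I show that from strings it cannot be done by any algorithm. Let the alphabet size and $k$ be fixed and at least 2. With finitely many exceptions for these two numbers, every computable function that learns the class prudently must sometimes conjecture a proper superset of the target language. This remains true if it may take its conjectures from any larger class of context-free grammars with finite elasticity. The exact degree of the problem is also determined: an oracle permits conservative learning with such conjectures if and only if it computes a complete consistent extension of Peano arithmetic. The same results hold for Shinohara's classes of context-free grammars with a bounded number of productions.

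## 1 Identification in the Limit

The model of learning is that of (Gold, 1967). A *language* is a set of nonempty strings over a fixed finite alphabet $\Sigma$, and $\mathrm{L}(G)$ is the language of the grammar $G$. A *text* for $L$ is an infinite sequence whose set of members is $L$.

A *learning function* $\varphi$ is a partial map from finite sequences of strings to grammars. It *learns* $L$ if on every text for $L$ its conjectures converge to one grammar for $L$. It learns a class $\mathcal{G}$ of grammars if it learns all their languages.

The usual way to prove that a class of categorial grammars is learnable is to establish the following property, from (Wright, 1989) and (Motoki et al., 1991).

**Definition 1 (Finite Elasticity)** *A class $\mathcal{G}$ has* finite elasticity *if there are no infinite sequences of strings $s_0,s_1,\ldots$ and grammars $G_1,G_2,\ldots\in\mathcal{G}$ such that $\{s_0,\ldots,s_{j-1}\}\subseteq \mathrm{L}(G_j)$ and $s_j\notin \mathrm{L}(G_j)$ for all $j\ge1$.*

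Only one familiar consequence is needed here.

**Proposition 2** *Let $\mathcal{G}$ have finite elasticity. Every language $L$ has a finite subset $D$ such that, for all $G\in\mathcal{G}$, $D\subseteq \mathrm{L}(G)$ implies $L\subseteq \mathrm{L}(G)$.*

**Proof:** Suppose not, and take $s_0\in L$. Given $s_0,\ldots,s_{j-1}\in L$, some $G_j\in\mathcal{G}$ generates these strings and omits some $s_j\in L$. This contradicts finite elasticity. □

### 1.1 Constraints on Learning Functions

**Definition 3** *A function $\varphi$ that learns $\mathcal{G}$ is* responsive *if it is defined on every finite sequence $\sigma$ drawn from a language of $\mathcal{G}$. It is* consistent *if its conjecture on such a $\sigma$ generates all members of $\sigma$. It is* prudent *if all its conjectures belong to $\mathcal{G}$.*

**Definition 4 (Conservative Learning)** *A learning function is* conservative *if it keeps its current conjecture whenever that conjecture generates the next string presented.*

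**Definition 5 (Overgeneralization)** *A learning function $\varphi$* overgeneralizes *on $\mathcal{G}$ if $L\subsetneq \mathrm{L}(\varphi(\sigma))$ for some language $L$ of $\mathcal{G}$ and some finite sequence $\sigma$ drawn from $L$.*

No positive example can refute an overgeneral conjecture. A conservative function that learns $\mathcal{G}$ therefore never overgeneralizes on $\mathcal{G}$, since it would keep the wrong grammar on every text for $L$ that extends $\sigma$. In linguistics the demand that a learner avoid such conjectures is known as the Subset Principle (Berwick, 1985).

### 1.2 Complexity of Learning Functions

A bound on update-time means little by itself, because a learner can postpone its work (Pitt, 1989). The criterion of (Angluin, 1980a) also asks for consistency and conservativeness.

In (Costa Florêncio, 2000) conservativeness was set aside. Responsive, consistent and prudent learning from structures was shown to be NP-hard, over unbounded alphabets, for several classes derived from (Buszkowski and Penn, 1990). That paper asked what happens for strings and for alphabets of constant size, and how complexity relates to structural properties of classes. NP-hardness was later proved for every fixed $k\ge2$ (Costa Florêncio, 2001) and for rigid grammars from strings (Costa Florêncio, 2002). W[2]-hardness was proved in (Costa Florêncio and Fernau, 2012). All these results concern the running time of learning algorithms that are known to exist.

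For strings, the question whether a conservative algorithm exists comes first. A learnable class without one was constructed for the purpose in (Angluin, 1980b). Undecidability of inclusion does not settle the question: nonerasing pattern languages have an undecidable inclusion problem (Jiang et al., 1995), yet they can be learned prudently and conservatively (Angluin, 1980a). The answer can also change when the hypothesis space is enlarged (Lange and Zeugmann, 1993). For this reason the lower bound below is proved for all context-free hypothesis spaces with finite elasticity at once.

The appropriate measure of complexity turns out to be the following. For $i\in\{0,1\}$, let $K_i$ be the set of $e\ge1$ such that the $e$-th program halts on input $e$ with output $i$. These two sets are r.e. and disjoint.

**Definition 6** *A* separator *is a total $\{0,1\}$-valued function $f$ with $e\notin K_{f(e)}$ for all $e$. An oracle has* PA degree *if it computes a separator.*

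No separator is computable, as one sees by applying it to its own index. The oracles of PA degree are exactly those that compute a complete consistent extension of Peano arithmetic. Each of them computes a member of every nonempty $\Pi^0_1$ class of binary sequences, and some of them do not compute the halting problem. See (Jockusch and Soare, 1972) and (Soare, 2016).

## 2 Classical Categorial Grammar and String Languages

*Types* are built from primitive types, one of which is the distinguished type $t$, with the operators $\backslash$ and $/$. They combine by the rules $A,\ A\backslash B\Rightarrow B$ and $B/A,\ A\Rightarrow B$. A *categorial grammar* is a finite set of assignments $x\mapsto A$ with $x\in\Sigma$. It generates a string if some choice of types for the symbols of that string derives $t$.

A categorial grammar can be turned into an equivalent context-free grammar in polynomial time, by using its subtypes as nonterminals. In the other direction I use a variant of the construction of (Bar-Hillel et al., 1960).

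**Proposition 7** *Let $H$ be a context-free grammar in which one occurrence of a terminal in each production is designated as its* anchor. *If each symbol anchors at most $k-1$ productions, then one can compute a categorial grammar for $\mathrm{L}(H)$ with at most $k$ types per symbol.*

**Proof:** Take a primitive type $\bar X$ for each terminal or nonterminal $X$, with $t$ for the start symbol. Assign $x\mapsto\bar x$ for every terminal $x$. For a production $A\to X_1\cdots X_i\,x\,Y_1\cdots Y_j$ anchored at $x$, also assign
$$x\mapsto(\bar X_i\backslash(\cdots\backslash(\bar X_1\backslash \bar A)\cdots))/\bar Y_j/\cdots/\bar Y_1 ,$$
where $/$ associates to the left.

All arguments are primitive. So a derivation of a primitive type consists of one assigned type, applied to derivations of all its arguments. For a terminal $x$, only the string $x$ derives $\bar x$. For a nonterminal $A$, the derivations of $\bar A$ correspond by induction to the derivation trees of $H$ with root $A$. □

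The following facts about context-free languages will be used. They are effectively closed under union, concatenation, substitution and finite-state transductions. The last operation includes inverse morphisms and intersection with regular sets. See (Hopcroft and Ullman, 1979).

Their sets of letter-count vectors are effectively definable in Presburger arithmetic, which is decidable. The same holds for the set $\{(j_1,\ldots,j_\ell)\mid w_1^{j_1}\cdots w_\ell^{j_\ell}\in L\}$, where $L$ is context-free and $w_1,\ldots,w_\ell$ are given words (Parikh, 1966; Ginsburg and Spanier, 1966). I refer to both statements as Parikh's theorem.

## 3 The Classes of Grammars

### 3.1 k-Valued Grammars

The class $\mathcal{G}_{k\text{-valued}}$ consists of the categorial grammars over $\Sigma$ in which no symbol has more than $k$ types. It is shown in (Kanazawa, 1998) that its string languages have finite elasticity, and that a computable prudent function learns it from strings.

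### 3.2 Grammars with n Productions

The class $\mathcal{G}_{n\text{-rules}}$ consists of the context-free grammars over $\Sigma$ with at most $n$ productions, all with nonempty right-hand sides. The productions may be arbitrarily long. This class also has finite elasticity and is learnable (Shinohara, 1994).

For both classes a sample leaves only finitely many grammars that need to be considered. This is the basis of the known learning algorithms.

**Proposition 8** *Let $\mathcal{G}$ be $\mathcal{G}_{k\text{-valued}}$ or $\mathcal{G}_{n\text{-rules}}$. From a finite set $D$ of strings one can compute a finite set $V(D)\subseteq\mathcal{G}$ such that:*

1. *every member of $V(D)$ generates all of $D$;*
2. *if $G\in\mathcal{G}$ and $D\subseteq \mathrm{L}(G)$, then $\mathrm{L}(G')\subseteq \mathrm{L}(G)$ for some $G'\in V(D)$.*

**Proof:** For $\mathcal{G}_{k\text{-valued}}$ this is the procedure of (Kanazawa, 1998). In all possible ways, choose functor-argument structures for the strings of $D$, compute their general form, and partition the types of each symbol into at most $k$ blocks. Apply the most general unifier whenever it exists. Any $G$ as in clause 2 contains a substitution instance of one of the results.

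For $\mathcal{G}_{n\text{-rules}}$, a production whose right-hand side is longer than all strings of $D$ cannot be used in deriving them. Up to renaming, there are finitely many grammars without such productions. Keep those that generate all of $D$. □

## 4 The Proof

The main result is the following.

**Theorem 9** *Let $|\Sigma|\ge2$, and let $\mathcal{G}$ be $\mathcal{G}_{k\text{-valued}}$ with $k\ge2$. For all but finitely many pairs $(|\Sigma|,k)$, the following conditions on an oracle $O$ are equivalent.*

*(a) $O$ computes a responsive, consistent, prudent and conservative function that learns $\mathcal{G}$ from strings.*

*(b) $O$ computes a function that learns $\mathcal{G}$ from strings, does not overgeneralize on $\mathcal{G}$, and takes its conjectures from some class of context-free grammars with finite elasticity.*

*(c) $O$ has PA degree.*

*In particular, no computable function is as in (a) or (b). The same holds for $\mathcal{G}=\mathcal{G}_{n\text{-rules}}$, for every $|\Sigma|\ge2$ and every $n$ above an absolute constant.*

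Most of the work goes into showing that (b) implies (c), so an outline may help. For each $e$ two grammars in $\mathcal{G}$ will be built. One of their languages is always included in the other, but knowing which would give a separator. The smaller language, $T_e$, is presented to the learner.

Part of $T_e$ depends on a pattern $a^nb^nc^n$, which a context-free grammar can only generate together with some unbalanced strings. Each of the two grammars admits a different kind of unbalanced string. Admitting kind $i$ is safe just if $e\notin K_i$.

The learner might try to escape this choice with a third grammar, which inspects a string for a halting computation before admitting it. A mirror copy of the computation prevents this, since a grammar that checks the copy can only impose regular conditions on the original. The learner's choice can then be read off its grammar.

### 4.1 The Target Languages

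Fix Turing machines $M_0,M_1$ with a unary input alphabet that accept $K_0,K_1$. Write their computations over an alphabet $\Gamma$, $|\Gamma|\ge2$, as sequences of configurations with every second one reversed. Call $z\in\Gamma^*$ an *$(e,i)$-witness* if it is an accepting computation of $M_i$ on $1^e$. Such a witness exists if and only if $e\in K_i$.

Let $\Delta$ consist of $\Gamma$ and the new symbols $a,b,c,d,\#,\diamond,\star$. Put $\Phi=\Gamma^*\diamond\Gamma^*\diamond\Gamma^*$. A *tail* is a string
$$a^pb^qc^r\,\#\,u\star v,\qquad p,q,r\ge1,\quad u=z\diamond z_0\diamond z_1\in\Phi,\quad v\in(\Gamma\cup\{\diamond\})^* .$$
The letters $p,q,r,u,v,z_0,z_1$ will always name these parts of a tail. The set of tails is regular.

A tail is *balanced* if $p=q=r$. It is *mirrored* if $v$ is the reversal $u^R$ of $u$. A triple $(p,q,r)$ whose entries are not all equal, and which satisfies $p+r\ge2q$, has *kind 0* if $p\le r$ and *kind 1* if $p>r$. Other triples have no kind. The kind of a tail is that of its triple.

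Let $U$ be the set of strings $d^ey$, where $e\ge1$ and $y$ is a tail satisfying at least one of the following conditions:

- (U1) $p+r<2q$;
- (U2) $p<r$, and $z_0$ is not an $(e,0)$-witness;
- (U3) $p>r$, and $z_1$ is not an $(e,1)$-witness.

Note that $U$ is one fixed language, and that no string in it has a balanced tail. Let $R_0$ be the set of mirrored tails with $p=q$, and $R_1$ the set of mirrored tails with $q=r$. Define
$$L_{e,i}=U\cup d^eR_i,\qquad T_e=U\cup d^e(R_0\cap R_1).$$
Membership in $T_e$ is decidable uniformly in $e$.

**Proposition 10**

1. *If $e\notin K_i$, then $L_{e,i}=T_e$.*
2. *If $d^ey\in T_e$ and the tail $y$ has kind $i$, then its part $z_i$ is not an $(e,i)$-witness.*

**Proof:** A tail in $R_0\setminus R_1$ has $p=q\ne r$. If $r<p$ it satisfies (U1). If $r>p$ and $e\notin K_0$ it satisfies (U2). A tail in $R_1\setminus R_0$ has $q=r\ne p$. If $p<r$ it satisfies (U1). If $p>r$ and $e\notin K_1$ it satisfies (U3). This proves clause 1.

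A tail with a kind is unbalanced, so in clause 2 we have $d^ey\in U$. Condition (U1) fails. Kind 0 leaves only (U2), and kind 1 leaves only (U3). □

**Proposition 11** *For the classes $\mathcal{G}$ of Theorem 9, with the exceptions allowed there, there is an injective morphism $\mu:\Delta^*\to\Sigma^*$ such that a grammar in $\mathcal{G}$ for $\mu(L_{e,i})$ can be computed from $e$ and $i$. Consequently every $\mu(T_e)$ is a language of $\mathcal{G}$.*

**Proof:** We first check that $U$ is context-free. The strings of $\Gamma^*$ that are not accepting computations of $M_i$ form a context-free language $I_i$ (Hartmanis, 1967; Hopcroft and Ullman, 1979, Section 8.6). With a new symbol $\circ$, put
$$N_i=\{d^e\circ z\mid e\ge1,\ z\in\Gamma^*\text{ is not an }(e,i)\text{-witness}\}.$$
This is the union of $d^+\circ I_i$ and the set of strings $d^e\circ z$ in which the first configuration of $z$ is the initial one for an input $1^f$ with $f\ne e$. Both sets are context-free.

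The part of $U$ given by (U2) is obtained from $N_0$ by substituting $\{a^pb^qc^r\mid p,q,r\ge1,\ p<r\}\#\Gamma^*\diamond$ for $\circ$ and appending a regular set. The part given by (U3) is obtained likewise from $N_1$, using $\{a^pb^qc^r\mid p,q,r\ge1,\ p>r\}\#\Gamma^*\diamond\Gamma^*\diamond$. Condition (U1) can be checked with one counter.

So $U$ is context-free, and clearly $R_0$ and $R_1$ are too. Fix grammars for them in Greibach normal form, with disjoint nonterminals. To generate $L_{e,i}$, add a new start symbol $S$. Give it copies of the start productions for $U$, and the production $S\to d^eS_i$, where $S_i$ is the start symbol for $R_i$. Every production contains a terminal, and their number is bounded by a constant $N$ independent of $e$.

If $k>N$, let $\mu$ be any binary block code. Apply it to the terminals of the grammar, choose anchors arbitrarily, and use Proposition 7. The same code serves for $\mathcal{G}_{n\text{-rules}}$ with $n\ge N$.

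If $|\Sigma|\ge N|\Delta|$, put $\mu(x)=x_1\cdots x_N$ for $x\in\Delta$, using $N|\Delta|$ distinct symbols. Anchor the image of the $j$-th production at $x_j$, for some terminal $x$ of that production. No symbol anchors two productions, so Proposition 7 gives a 2-valued grammar.

Only finitely many pairs $(|\Sigma|,k)$ fall under neither case. The last claim follows from Proposition 10, since $K_0$ and $K_1$ are disjoint. □

### 4.2 Grammars for the Balanced Tails

In this subsection $H$ is a context-free grammar that generates only tails. It is taken to be in Chomsky normal form, with start symbol $S$ and without useless nonterminals.

**Definition 12** *$H$ is* tame *if every balanced tail in $\mathrm{L}(H)$ is mirrored. It is* exact *if it is tame and generates all balanced mirrored tails.*

For each nonterminal $E$, fix a terminal string $\hat E$ that it derives. Three objects can now be computed from $H$.

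First, for each nonterminal $A$, let $P_A$ be the set of terminal strings $\alpha$ such that $S\Rightarrow^*\alpha A\beta$ for some terminal string $\beta$. This is a transduction of the set of sentential forms, so it is context-free.

Second, form a right-linear grammar with productions $C\to\hat DE$ and $C\to D$ for each production $C\to DE$ of $H$, and $C\to\epsilon$ for each production $C\to\star$. Let $X_A$ be the regular set it derives from $A$. By induction,
$$x'\in X_A\quad\text{implies}\quad A\Rightarrow^*x'\star w\ \text{ in $H$, for some terminal string } w. \tag{1}$$

Third, let $m$ be the number of nonterminals. Let $\theta_1,\ldots,\theta_\ell$ list all nonempty words over $\Delta$ of length at most $m\cdot\max_E|\hat E|$, and put $\Theta=\theta_1^*\cdots\theta_\ell^*$. Let $W$ be the set of prefixes of words in $\Theta^{2m}$. Then $W$ is prefix-closed and $W\subseteq\Theta^{2m+1}$. In particular, $W$ has only polynomially many words of each length.

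The next proposition adapts the fact that the left halves of a context-free set of marked palindromes form a regular set (compare (Horváth et al., 1987)). The complication is that $H$ may use the equal numbers $p,q,r$ to coordinate the two halves.

**Proposition 13** *Let $H$ be tame, $n\ge1$ and $u\in\Phi$. Then $a^nb^nc^n\#u\star u^R\in \mathrm{L}(H)$ if and only if there are a nonterminal $A$ and a factorization $u=xx'$ with*
$$x\in W,\qquad a^nb^nc^n\#x\in P_A,\qquad x'\in X_A .$$

**Proof:** Given such a factorization, (1) shows that $H$ generates some $a^nb^nc^n\#u\star v$. Tameness gives $v=u^R$.

Conversely, take a derivation tree of $a^nb^nc^n\#u\star u^R$. We use the following consequence of tameness twice.

> (∗) Any string of $\mathrm{L}(H)$ that has $n$ occurrences of each of $a,b,c$ and ends in $\star u^R$ is equal to $a^nb^nc^n\#u\star u^R$.

Consider a subtree with root $E$ whose yield lies inside $u$, and replace it by a tree for $\hat E$. The result is a tail that still begins with $a^nb^nc^n\#$ and ends in $\star u^R$. By (∗) the string is unchanged, so the yield was $\hat E$ already.

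Let $B$ and $A$ be the left and right children of the lowest common ancestor of the leaves $\#$ and $\star$. Write $u=xx'$, with $x$ below $B$ and $x'$ below $A$. Then $a^nb^nc^n\#x\in P_A$. The subtrees hanging to the left of the path from $A$ down to $\star$ lie inside $u$, so this path shows that $x'\in X_A$.

It remains to show that $x\in W$. Let $C_0,\ldots,C_j=B$ be the nonterminals on the path from $\#$ up to $B$. A *step* of this path consists of a production $C_i\to C_{i-1}E$ or $C_i\to EC_{i-1}$, together with the subtree below $E$. Its *output* is $\hat E$ in the first case and $\epsilon$ in the second. The outputs, in order, spell $x$.

Any reordering of the steps that is again a path from $C_0$ to $B$ gives another derivation tree. Its yield has the same letter counts and still ends in $\star u^R$. By (∗), the reordered outputs again spell $x$.

We choose a reordering as in the usual proof of Parikh's theorem. Cut the path at the first occurrence of each nonterminal. This gives at most $m$ segments, and every nonterminal on the path starts one of them. As long as some segment has $m$ or more steps, remove from it a loop of at most $m$ steps. Then reinsert each loop in front of the segment that starts with the loop's nonterminal. Sort the loops inserted at one place by their outputs, in the order $\epsilon,\theta_1,\ldots,\theta_\ell$.

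Each group of loops now has its output in $\Theta$, and so has each shortened segment. Hence $x\in\Theta^{2m}\subseteq W$. □

**Proposition 14** *It is decidable whether $H$ is exact.*

**Proof:** A tail fails to be mirrored just if $|u|\ne|v|$, or the $j$-th letter of $u$ from the right differs from the $j$-th letter of $v$ for some $j$. A finite-state transducer can copy $a^pb^qc^r$, guess a position in $u$ and a position in $v$ that carry different letters, and write their distances from $\star$ in unary with two new symbols. Parikh's theorem, applied to the image of $\mathrm{L}(H)$, decides whether these distances can be equal while $p=q=r$. The case $|u|\ne|v|$ is decided in the same way. So tameness is decidable.

Assume that $H$ is tame. Say that $(n,u)$, with $u\in\Phi$, is *missing* if $a^nb^nc^n\#u\star u^R\notin \mathrm{L}(H)$. Compute a morphism $\eta$ from $\Delta^*$ to a finite monoid, say of size $h$, that recognizes $\Phi$ and all the sets $X_A$.

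I claim that if $(n,u)$ is missing, then so is some $(n,u')$ with $u'\in\Theta^{2m+1+h}$. This is clear if $u\in W$. Otherwise write $u=ww'$, where $w$ is the shortest prefix of $u$ outside $W$. Choose $w''$ of length less than $h$ with $\eta(w'')=\eta(w')$, and put $u'=ww''$.

Then $u'\in\Phi$. Also $u'\in\Theta^{2m+1+h}$, since $u'$ is a word of $W$ followed by at most $h$ letters. The prefixes of $u$ and of $u'$ that lie in $W$ are the same, namely the proper prefixes of $w$. After each of them, the remainders of $u$ and $u'$ have the same image under $\eta$. By Proposition 13, $(n,u')$ is missing, which proves the claim.

Write $\Theta^{2m+1+h}$ as $w_1^*\cdots w_s^*$. Let $Y$ be the context-free set of the parts before $\star$ of the strings of $\mathrm{L}(H)$. By tameness and the claim, $H$ is exact just if, for all $n\ge1$ and all $j_1,\ldots,j_s\ge0$,
$$w_1^{j_1}\cdots w_s^{j_s}\in\Phi\quad\text{implies}\quad a^nb^nc^n\#\,w_1^{j_1}\cdots w_s^{j_s}\in Y .$$
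By Parikh's theorem this is effectively a sentence of Presburger arithmetic. □

An exact grammar has to commit itself to one of the two kinds, and the commitment can be computed.

**Proposition 15** *From an exact grammar $H$ one can compute an $i\in\{0,1\}$ such that every word of $\Gamma^*$ occurs as the part $z_i$ of some tail of kind $i$ in $\mathrm{L}(H)$.*

**Proof:** For each nonterminal $A$, consider the context-free language
$$Q_A=\{a^pb^qc^r\mid a^pb^qc^r\#x\in P_A\text{ for some }x\in\Gamma^*\}.$$
Say that $A$ has kind $i$ if $Q_A$ contains a string whose triple has kind $i$. This is decidable by Parikh's theorem. A nonterminal may have both kinds, or neither. Put
$$Z_i=\{z_i\mid z\diamond z_0\diamond z_1\in X_A\cap\Phi\text{ for some $A$ of kind }i\}.$$
The sets $Z_0$ and $Z_1$ are effectively regular. By (1), every word of $Z_i$ is the part $z_i$ of a tail of kind $i$ in $\mathrm{L}(H)$. It therefore suffices to prove that $Z_0=\Gamma^*$ or $Z_1=\Gamma^*$, since one can then test which of these holds.

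Suppose that $z_0\in\Gamma^*\setminus Z_0$ and $z_1\in\Gamma^*\setminus Z_1$. Since $W$ has polynomial growth, there is a $z\in\Gamma^*\setminus W$. Let $n$ exceed the pumping constants of all the $Q_A$. As $H$ is exact, Proposition 13 applies to $n$ and $u=z\diamond z_0\diamond z_1$, and gives $A$, $x$ and $x'$.

The set $W$ is prefix-closed, so $x$ is a proper prefix of $z$. Hence $a^nb^nc^n\in Q_A$, and $x'\in X_A$ has the form $z'\diamond z_0\diamond z_1$.

Apply the pumping lemma to $a^nb^nc^n$ in $Q_A$, and let $\delta$ count the letters $a,b,c$ that are pumped. The vector $\delta$ is nonzero. Its first or last entry is zero, so its entries are not all equal. Both $(n,n,n)+\delta$ and $(n,n,n)-\delta$ are triples of strings in $Q_A$. Neither is balanced, and at least one satisfies $p+r\ge2q$. So $A$ has some kind $i$. But then $z_i\in Z_i$, a contradiction. □

### 4.3 From Learning Functions to Separators and Back

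**Proof of Theorem 9:** *(a) implies (b).* A conservative learner does not overgeneralize. A prudent one takes its conjectures from $\mathcal{G}$, which has finite elasticity. These conjectures can be converted to context-free grammars.

*(b) implies (c).* Let $\varphi$ be as in (b), and let $\mu$ be as in Proposition 11. By Proposition 2 there is a finite set $D_U\subseteq\mu(U)$ such that every conjecture of $\varphi$ that generates all of $D_U$ generates all of $\mu(U)$. This set does not depend on $e$, so it can be built into the following procedure.

On input $e$, run $\varphi$ in dovetailed fashion on the initial segments of a computable text for $\mu(T_e)$. For each conjecture $G$, compute a grammar $H_G$ for
$$\{y\mid y\text{ is a tail and }\mu(d^ey)\in \mathrm{L}(G)\}.$$
Stop at the first $G$ found for which $D_U\subseteq \mathrm{L}(G)$ and $H_G$ is exact. This test is decidable by Proposition 14. Output the $i$ that Proposition 15 computes from $H_G$.

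The procedure halts. Indeed, $\mu(T_e)$ is a language of $\mathcal{G}$, so $\varphi$ eventually conjectures a grammar for it, and such a grammar passes the test.

Now let $G$ be the grammar at which the procedure stops. It generates $\mu(U)$ by the choice of $D_U$. It generates $\mu(d^e(R_0\cap R_1))$ because $H_G$ is exact. Hence $\mu(T_e)\subseteq \mathrm{L}(G)$. Since $\varphi$ does not overgeneralize, $\mathrm{L}(G)=\mu(T_e)$.

By Proposition 15 and the injectivity of $\mu$, every word of $\Gamma^*$ is the part $z_i$ of a tail $y$ of kind $i$ with $d^ey\in T_e$. By Proposition 10, no word is an $(e,i)$-witness, so $e\notin K_i$. The procedure therefore computes a separator from $O$.

*(c) implies (a).* Order all strings by length and then alphabetically. Say that $G'$ *precedes* $G$ if their languages differ and the first string on which they differ belongs to $\mathrm{L}(G)$. This relation is an r.e. strict partial order, and it holds whenever $\mathrm{L}(G')\subsetneq \mathrm{L}(G)$.

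Consider the functions that select, from each nonempty set $V(D)$ of Proposition 8, a grammar with no predecessor in $V(D)$. Such functions exist. Each selection can be coded by a computable number of bits, and a wrong selection is recognized in finite time. So these functions form a nonempty $\Pi^0_1$ class, and $O$ computes one of them, say $\gamma$. By Proposition 8, $\mathrm{L}(\gamma(D))$ is minimal among the languages of $\mathcal{G}$ that include $D$.

Let $\varphi$ keep its conjecture as long as it generates all the data. On the first string, and whenever the conjecture fails, let $\varphi$ output $\gamma(D)$, where $D$ is the set of strings seen so far. This function is responsive, consistent, prudent and conservative.

On a text for a language $L$ of $\mathcal{G}$, the data eventually include the finite set given by Proposition 2. The current conjecture then generates all of $L$. It was chosen as minimal over a subset of $L$, so its language is $L$, and it is never changed. □

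In the rest of this section $\mathcal{G}$ is one of the classes to which Theorem 9 applies.

**Corollary 16** *(Of the proof) No algorithm finds, for each finite sample from a language of $\mathcal{G}$, a grammar in $\mathcal{G}$ whose language is minimal among those that include the sample.*

Such an algorithm could take the place of $\gamma$.

**Corollary 17** *(Of the proof) Let $\varphi$ be a computable function that learns $\mathcal{G}$ and conjectures arbitrary context-free grammars. Then on some text for a language of $\mathcal{G}$, some conjecture of $\varphi$ generates a string outside that language.*

Otherwise, run the procedure above without the test on $D_U$. Its last step needs only the inclusion $\mathrm{L}(G)\subseteq\mu(T_e)$, so it would compute a separator.

The construction also gives a lower bound on data that applies to all learning functions, computable or not, whatever they conjecture. A finite set $C\subseteq L$ is a *characteristic sample* of $L$ for $\varphi$ if $\varphi$ is correct on every finite sequence from $L$ that includes all of $C$. A related bound for pairs of unrestricted context-free grammars, in the model of language generation, appears in (Arenas et al., 2025).

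**Corollary 18** *There is no learning function for which every $G\in\mathcal{G}$ has a characteristic sample whose string lengths are bounded by a computable function of $G$.*

**Proof:** Let $e\in K_0$. Then $L_{e,1}=T_e\subsetneq L_{e,0}$. The difference consists of the strings in $d^eR_0$ with $p<r$ whose part $z_0$ is an $(e,0)$-witness.

A characteristic sample of $\mu(L_{e,0})$ must contain the image of such a string. Otherwise its union with a characteristic sample of $\mu(T_e)$ would force the learner to conjecture both languages at once. A computable bound would thus bound the length of a witness in terms of $e$. This would make $K_0$ decidable and yield a computable separator. □

Finally, it is the combination of the constraints that causes the difficulty. Both parts of the next proposition use standard devices, the delaying technique of (Pitt, 1989) and the closure algorithm.

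**Proposition 19** *Let $k\ge2$. The class $\mathcal{G}_{k\text{-valued}}$ is learned from strings by*

1. *a responsive, consistent and prudent function with polynomial update-time;*
2. *a computable, responsive, consistent and conservative function whose conjectures are finite intersections of $k$-valued grammars and never generate a string outside the target.*

**Proof:** For clause 1, let $\psi$ be a computable prudent learner for the class. On input $\sigma$ of total size $s$, run $\psi$ for $s$ steps on each initial segment of $\sigma$. Take its output on the longest segment on which it halts. If there is such an output and it generates all of $\sigma$, conjecture it. Otherwise conjecture the grammar that assigns $t$ and $t/t$ to every symbol, which generates $\Sigma^+$. This takes polynomial time, and on every text for a language of the class it has the same limit as $\psi$.

For clause 2, conjecture $\bigcap_{G\in V(D)}\mathrm{L}(G)$ on the first string and whenever the current conjecture fails. By Proposition 8, this set includes the data $D$ and is included in the target. So every incorrect conjecture eventually fails. By Proposition 2, every conjecture formed sufficiently late is correct. □

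## 5 Conclusion and Further Research

For $k$-valued grammars the difference between structures and strings is a difference in computability. From structures, prudent and conservative learning can be done by an algorithm. From strings, with $k\ge2$, $|\Sigma|\ge2$ and finitely many exceptions, it requires exactly an oracle of PA degree. This holds over a fixed alphabet, and for a large enough alphabet already with two types per symbol. Without conservativeness the same class is learned consistently and prudently with polynomial update-time.

Some oracles of PA degree do not compute the halting problem. The theorem could therefore not have been obtained by reducing that problem to conservative learning.

The result also ties complexity to a structural property. Finite elasticity is what makes the classes of Kanazawa and Shinohara learnable. In the proof it is also what allows one to recognize that a conjecture covers the fixed language $U$. Once a class of context-free grammars with finite elasticity includes the languages of Section 4.1, no algorithm can learn it prudently while obeying the Subset Principle. Every algorithm that learns it prudently must at times retreat to a smaller language, although no example has contradicted the larger one.

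Three questions remain open. The proof says nothing about rigid grammars, the case $k=1$, since Proposition 7 needs one type per symbol for its use as an argument. No attempt has been made to minimize $N$, so small cases such as $k=|\Sigma|=2$ are not settled. Finally, I do not know whether a computable conservative learner exists if its conjectures may be arbitrary context-free grammars. By Theorem 9 its conjectures would form a class of infinite elasticity, and by Corollary 17 some of them would still generate strings outside the target.
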